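\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SINR}{\mathrm{SINR}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Fm}{\mathbf{F}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\Id}{\mathbf{I}}

\begin{document}
\title{The Price of Local CSI in Rayleigh Fading Small Cell Networks Under Time Average Rate Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a downlink with $N$ cells, $N_t$ antennas per base station and $K$ single antenna users per cell, under independent Rayleigh fading, linear beamforming, and interference treated as noise. How much time average rate is lost when each base station knows only its own channels? We show that for every centralized policy there is a local policy, using no more power at any base station, whose total rate shortfall is at most $\log(N_tK)+3\log(3+\log(N_tK))+15$ nats per spatial stream, counting $\min(K,N_t)$ streams per cell. The bound does not depend on the number of cells, the path losses or the power budget. Its leading term is exact in the worst case when $K=1$ or $N_t=1$. For a further $\log N_t$ nats per stream, it is enough to use zero-forcing with exact channel reports from $N_t$ users per base station, scheduled from the path losses alone. For $N_t\ge2$, one report fewer can cause an unbounded loss. Finally, when $N_t=K=1$, every individual user can be kept within an absolute constant of its centralized rate with no instantaneous channel knowledge at the base stations, whereas for $N_t=2$ some user may have to lose about $\frac12\log N$ nats.
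\end{abstract}

\section{Introduction}
Dense small cell networks (SCNs) save transmit power by shortening links, but they place many interfering small cell base stations (SCBSs) close together. A central controller can manage this interference if it collects the channel state information (CSI) of every link in every slot. In a large network, neither the backhaul nor the feedback channels of the user terminals (UTs) can support this. It is therefore important to know how much a decentralized design gives up, and whether the loss grows with the network.

Lakshminarayana, Assaad and Debbah \cite{LAD} minimized transmit power under time average quality of service (QoS) constraints, with local CSI, delayed information exchange and limited feedback. Their QoS metric is the signal power minus a multiple of the interference power. It is additive across SCBSs, so local CSI costs nothing. They explain that the signal to interference plus noise ratio (SINR) matters more in practice, but that with it they could not find a decentralized solution, handle feedback constraints, or bound the distance to the optimum. We address these three questions for the time average of $\log(1+\SINR)$.

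\subsection*{Related Work}
Leakage based beamformers \cite{Sadek} and their weighted versions \cite{Bjornson} use only local CSI once the weights are fixed. The optimal weights, however, depend on all the channels \cite{Dahrouj,KimYang}.

The closest guarantees concern limiting regimes. Weights computed from channel statistics are asymptotically optimal for power minimization when the numbers of antennas and UTs grow together \cite{LADrmt,Asghari}. Distributed scheduling attains the optimal sum rate scaling as the number of UTs per cell grows \cite{Gesbert}. For joint transmission in a fixed network, some distributed CSI configurations attain centralized rates at high signal to noise ratio (SNR) \cite{Bazco}.

At finite size, team MMSE methods optimize a lower bound on the rate under information constraints \cite{TeamMMSE}, and long-term designs have been compared with per-slot optimization by simulation \cite{Miretti}. Constant gap results without instantaneous CSI are known for two-user channels \cite{Sebastian}. In \cite{Dams}, scheduling under Rayleigh fading is reduced to scheduling without fading, within a factor $O(\log^*N)$. We know of no earlier additive bound on the value of global CSI that is uniform in the number of cells, the path losses and the SNR.

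\subsection*{Summary and Contributions}
All results concern independent Rayleigh fading and linear beamforming, with interference treated as noise.

\noindent{\bf Local CSI at the SCBSs.} The rate shortfall per stream is at most $\log(N_tK)$ plus lower order terms, in every network (Theorem~\ref{thm:local}). When $K=1$ or $N_t=1$, there are networks in which every local policy loses this much, to first order (Theorem~\ref{thm:converse}). Thus, with one UT per cell, the worst case value of global CSI is $(1+o(1))\log N_t$ nats per UT.

\noindent{\bf Limited CSI at the SCBSs.} Zero-forcing with $N_t$ exact reports per SCBS costs at most $\log N_t$ more per stream (Theorem~\ref{thm:zf}). A virtual queue algorithm meets feasible rate targets within this shortfall, at a power arbitrarily close to the centralized minimum or below it, and exchanges no messages while it runs (Corollary~\ref{cor:online}).

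\noindent{\bf Individual UTs.} The bounds above are averages over the network. For $N_t=K=1$ a constant bound holds for all UTs simultaneously. For $N_t=2$ no such bound exists (Theorem~\ref{thm:individual}).

Section~II gives the model. Sections~III and IV treat local and limited CSI, and Section~V treats tightness and individual guarantees. The proofs are in Appendices A, B and C.

\emph{Notations:} Logarithms are natural, $x^+=\max(x,0)$ and $\log^+x=(\log x)^+$. In formulas we write $M=N_t$. Exponential variables $E$ have mean one, so $\EE\log E=-\gamma$ with $\gamma<0.58$ Euler's constant. Since $\PP(E<x)\le x$,
\begin{equation}\label{eq:exp}
\EE\log^+(1/E)\le1,\qquad \EE\max(1,1/E)^s\le\frac1{1-s}\quad(0<s<1).
\end{equation}

\section{System Model}
There are $N$ cells, each with $K$ single antenna UTs. UT $u$ is served only by SCBS $b(u)$. The channel from SCBS $b$ to UT $u$ is $\hv_{b,u}=\sqrt{\sigma_{b,u}}\,\gv_{b,u}$. The path gains $\sigma_{b,u}\ge0$ are arbitrary and known to all SCBSs. The vectors $\gv_{b,u}\sim\mathcal{CN}(0,\Id_M)$ are independent across links and slots. For direct links we write $\hv_u,\gv_u,\sigma_u$. The \emph{local CSI} of SCBS $b$ is $\Hm_b=(\hv_{b,u})_u$, and the \emph{global CSI} is $\Hm=(\Hm_b)_b$. With beamforming vectors $\wv_u$ and unit noise power,
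\[
I_u=\sum_{v\ne u}|\hv_{b(v),u}^H\wv_v|^2,\qquad
\SINR_u=\frac{|\hv_u^H\wv_u|^2}{1+I_u},\qquad
P_b=\sum_{u:\,b(u)=b}\|\wv_u\|^2\le P_{\rm peak}.
\]

Let $\omega$ be a random variable that is independent of $\Hm$ and known to all SCBSs. In a \emph{centralized policy}, $\wv_u$ is a function of $(\Hm,\omega)$. In a \emph{local policy}, it is a function of $(\Hm_{b(u)},\omega)$. A policy $\Pi$ has rates $R_u(\Pi)=\EE\log(1+\SINR_u)$ and average powers $\bar P_b(\Pi)=\EE P_b$.

These definitions cover time averages of causal algorithms over any horizon: let $\omega$ contain a uniformly chosen slot index and the whole past. In particular, a local policy may exchange unlimited information with a delay of one slot.

Put $\kappa=\min(K,M)$. The \emph{shortfall per stream} of $\Pi'$ with respect to $\Pi$ is
\[
\Delta(\Pi,\Pi')=\frac1{N\kappa}\sum_u\big(R_u(\Pi)-R_u(\Pi')\big)^+ .
\]

\subsection{Comment on the QoS Metric}
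A surplus at one UT does not offset a deficit at another. Hence $\Delta$ bounds the mean violation of any rate targets that $\Pi$ meets, and $N\kappa\Delta$ bounds the loss in sum rate. The model differs from \cite{LAD} in two respects. The QoS metric is the rate, and the fading is Rayleigh, where \cite{LAD} assumes bounded gains.

\section{Beamforming with Local CSI}
\subsection{Algorithm Design}
Fix a centralized policy $\Pi$. Each realization of $(\Hm,\omega)$ determines sets of UTs and \emph{prices}
\begin{equation}\label{eq:prices}
S_b=\{u:\ b(u)=b,\ \SINR_u\ge4M\},\qquad S=\bigcup_bS_b,\qquad \theta_u=\frac1{1+I_u}\quad(u\in S).
\end{equation}
We will see that $k_b=|S_b|\le\kappa$. Put $\nu_b=\kappa/\bar P_b(\Pi)$, ignoring SCBSs that never transmit, and define
\begin{equation}\label{eq:B}
a_{b,v}=\theta_v\sigma_{b,v},\qquad
\Bm_b=\nu_b\Id+\sum_{v\in S\setminus S_b}a_{b,v}\,\gv_{b,v}\gv_{b,v}^H .
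\end{equation}

\begin{algorithm}[Local beamforming with sampled prices]\label{alg:local}
In each slot:
\begin{itemize}
\item Use the common randomness to draw $(S,\theta)$ from its law under $\Pi$, independently of the current channels.
\item SCBS $b$ forms $\Bm_b$ from $(S,\theta)$ and its current local CSI.
\item For $u\in S_b$, it chooses $\wv_u$ to maximize $|\gv_u^H\wv|$ subject to $\wv^H\Bm_b\wv=1$ and $\gv_{u'}^H\wv=0$ for all $u'\in S_b\setminus\{u\}$. Its other UTs are not served.
\end{itemize}
\end{algorithm}

\subsection{Performance Bounds}
Define
\[
\chi=\log(N_tK),\qquad \delta=\chi+3\log(3+\chi)+15 .
\]

\begin{theorem}\label{thm:local}
For every network of Section~II and every centralized policy $\Pi$, the local policy $\Pi'$ of Algorithm~\ref{alg:local} has $P_b\le\bar P_b(\Pi)$ for every $b$ in every slot, and
\[
\Delta(\Pi,\Pi')\le\delta .
\]
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

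\noindent{\bf Intuition:} A central controller chooses the prices after seeing the fading. The prices form a continuum, and each SCBS can be made to protect any subset of the UTs. A direct union bound would therefore grow with $N$ or with the SNR.

We replace $\Bm_b$ by a random sample of fewer than $2M$ of its terms. The joint law of all the samples depends on the prices only through the sample sizes and the number of times each UT is sampled. This is a sufficient statistic, of the kind used for random graphs with given degrees \cite{CDS}. It takes only about $M^{|S|}$ values, so the choice of prices is worth about $\log M$ per served UT.

\section{Joint CSI Feedback and Transmission}
\subsection{Algorithm Design}
As in \cite{LAD}, a UT that is asked for feedback reports its channel exactly. A \emph{mode} specifies, for each $b$, a set $S_b$ of its own UTs, a set $T_b$ of UTs of other cells, and a power $p_b\in[0,P_{\rm peak}]$, such that $|S_b|+|T_b|\le M$ and $|S_b|p_b\le P_{\rm peak}$.

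SCBS $b$ obtains reports from $S_b\cup T_b$. It serves $u\in S_b$ with power $p_b$, along the projection of $\hv_u$ orthogonal to the other reported channels. The signal power is then $\sigma_up_b$ times a sum of one or more exponentials. By Jensen's inequality, the expected rate of $u\in S_b$ is at least
\begin{equation}\label{eq:nominal}
\hat R_u=\Big(\log\frac{\sigma_up_b}{1+\bar I_u}-1\Big)^+,\qquad
\bar I_u=\sum_{b':\,u\notin S_{b'}\cup T_{b'}}|S_{b'}|\,p_{b'}\sigma_{b',u}.
\end{equation}
Set $\hat R_u=0$ for unserved UTs. These quantities involve only the path gains.

\begin{theorem}\label{thm:zf}
For every network of Section~II and every centralized policy $\Pi$, there is a random mode, independent of the channels, with $|S_b|p_b\le\bar P_b(\Pi)$ for all $b$ and
\[
\sum_u\big(R_u(\Pi)-\EE\hat R_u\big)^+\le\Gamma:=N\kappa(\delta+\log N_t).
\]
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

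The number of reports cannot be reduced. The reason is the familiar loss of multiplexing gain without CSI, see e.g.\ \cite{Jindal}.

\begin{proposition}\label{prop:few}
Let $N=1$, $K=N_t\ge2$, $P_{\rm peak}=1$ and $\sigma_u=\sigma$ for all $u$. As $\sigma\to\infty$, any policy using at most $N_t-1$ reports per slot loses at least $\log\sigma-O(1)$ in sum rate relative to full CSI.
\end{proposition}
\begin{proof}
Let $u$ be a UT that has not reported, and let $v\ne u$ have power $p$. Given the reports, $\gv_u$ is independent of the beams, so by \eqref{eq:exp} the expected rate of $u$ is at most $\log(1+\sigma)-\log(1+\sigma p)+1$. The rate of $v$ is at most $\log(1+\sigma p)+\log(1+\|\gv_v\|^2)$. The sum rate is thus at most $(M-1)\log\sigma+O(1)$, while zero-forcing with full CSI gives $M\log\sigma-O(1)$.
\end{proof}

\subsection{Power Minimization Without Information Exchange}
Let $\lambda_u\ge0$ be rate targets that some centralized policy meets, and let $P_{\inf}$ be the infimum of $\sum_b\bar P_b$ over such policies. The drift-plus-penalty method \cite{Neely} removes the need to know any of these policies.

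\begin{algorithm}[Joint feedback and transmission]\label{alg:online}
Fix $V>0$ and set $Q_u[0]=0$. In slot $t$:
\begin{itemize}
\item Use a mode minimizing $V\sum_b|S_b|p_b-\sum_uQ_u[t]\hat R_u$.
\item Set $y_u[t]=\Gamma$ for one UT with a longest queue, and $y_u[t]=0$ for the others.
\item Update $Q_u[t+1]=(Q_u[t]+\lambda_u-y_u[t]-\hat R_u[t])^+$.
\end{itemize}
\end{algorithm}

With a common rule for ties the recursion is deterministic, so each SCBS can run its own copy. The first step is a non-convex problem, and we do not claim that it can be solved efficiently. It involves no fading and can be solved offline. Let $C_1<\infty$ be the maximum of $\frac12\sum_u(\lambda_u-y_u-\hat R_u)^2$ over all modes and all choices of $y$.

\begin{corollary}\label{cor:online}
Over the first $T$ slots, Algorithm~\ref{alg:online} has average total power at most $P_{\inf}+C_1/V$, and its average expected rates $\bar R_u$ satisfy
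\[
\sum_u(\lambda_u-\bar R_u)^+\le\Gamma+\sqrt{2NK(C_1+VP_{\inf})/T}.
\]
\end{corollary}
\begin{proof}
Let $\Psi[t]=\frac12\sum_uQ_u[t]^2$. Apply Theorem~\ref{thm:zf} to any policy meeting the targets. Its random mode satisfies $\sum_uQ_u(\lambda_u-\EE\hat R_u)\le\Gamma\max_uQ_u=\sum_uQ_uy_u$. The chosen mode does at least as well in the first step, so
\[
\Psi[t+1]-\Psi[t]+V\textstyle\sum_bP_b[t]\le C_1+VP_{\inf}.
\]
Summing over $t$ gives the power bound and $\Psi[T]\le T(C_1+VP_{\inf})$. Now use $Q_u[T]\ge\sum_{t<T}(\lambda_u-y_u[t]-\hat R_u[t])$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Tightness and Individual Guarantees}
\begin{theorem}\label{thm:converse}
Suppose $K=1$ or $N_t=1$. There is a network with these parameters, and a centralized policy $\Pi$, such that every local policy $\Pi'$ has
\[
\Delta(\Pi,\Pi')\ge\chi-2\log(3+\chi)-4 .
\]
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

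In these two cases, Theorems~\ref{thm:local} and \ref{thm:converse} determine the worst case shortfall to be $\log(N_tK)+O(\log\log(N_tK))$ as $N_tK\to\infty$. In particular, it \emph{grows} with the number of antennas. This does not conflict with \cite{LADrmt,Asghari}, because our construction uses many cells and widely spread path gains.

\begin{theorem}\label{thm:individual}
Let $K=1$.
\begin{itemize}
\item[(a)] If $N_t=1$, then for every network and every centralized policy $\Pi$ there is a policy $\Pi'$ that uses no instantaneous CSI, has $P_b\le\bar P_b(\Pi)$ for all $b$, and satisfies $R_u(\Pi')\ge R_u(\Pi)-80$ for every $u$.
\item[(b)] If $N_t=2$ and $N\ge5$, there is a network with $N$ cells and a centralized policy $\Pi$ such that every local policy $\Pi'$ has $\max_u\big(R_u(\Pi)-R_u(\Pi')\big)\ge\frac12\log(N-3)-1$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

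\section{Conclusion}
For linear beamforming under independent Rayleigh fading, the value of global CSI per stream is bounded in terms of the size of one cell, whatever the size, geometry and SNR of the network. The same holds with only $N_t$ reports per SCBS. Our additive constants are not optimized and are too large to predict performance at moderate SNR. We have not shown that the leading term is tight when both $K$ and $N_t$ exceed one, and we have not treated correlated antennas or quantized reports.

\section*{Appendix A: Performance Bounds}
\subsection*{Part I: Two Lemmas}
Given $\nu>0$ and finitely many $a_v\ge0$, define $e_d$ and $\tau_d$ by
\[
f(z)=e^{\nu z}\prod_v(1+a_vz)=\sum_{d\ge0}e_dz^d,\qquad \tau_d=e_{d-1}/e_d,\qquad\tau_0=0 .
\]
The sequence $(e_d)$ is positive. It is also log-concave, being a convolution of log-concave sequences. Hence $\tau_d$ is nondecreasing.

A \emph{$d$-sample} is a random set $D$ of at most $d$ indices with
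\begin{equation}\label{eq:sample}
\PP(D)=\frac1{e_d}\,\frac{\nu^{d-|D|}}{(d-|D|)!}\prod_{v\in D}a_v .
\end{equation}
This is a version of rejective sampling \cite{Hajek}. Let $\pi_v^d=\PP(v\in D)$. From \eqref{eq:sample},
\begin{equation}\label{eq:count}
\EE(d-|D|)=\nu\tau_d,\qquad\text{so}\qquad \sum_v\pi_v^d+\nu\tau_d=d .
\end{equation}

\begin{lemma}\label{lem:tau}
Let $m\ge1$ and $\tau=\tau_m$.
\begin{itemize}
\item[(i)] If $\gv,\gv_v$ are independent $\mathcal{CN}(0,\Id_m)$ vectors and $G=\gv^H(\nu\Id+\sum_va_v\gv_v\gv_v^H)^{-1}\gv$, then $\EE\log G\ge\log\tau-1$.
\item[(ii)] If $r$ is $\nu$ plus the sum of all but the $m-1$ largest $a_v$, then $\tau\le m/r$.
\item[(iii)] There is a power of two $j$ with $1\le j\le m$ such that, for $d=m-1+j$,
\[
\sum_{v:\,a_v>0}\frac{(\pi_v^d)^2}{a_v}+\nu\tau_d^2\le36j\tau .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The formula of Gao, Smith and Clark \cite{GSC} states that $\PP(G>z)=\sum_{i<m}e_iz^i/f(z)$. Since $e_i\le e_{i-1}/\tau$ for $i\ge m$, we get $\PP(G\le z)=\sum_{i\ge m}e_iz^i/f(z)\le z/\tau$. Hence $\EE\log^+(\tau/G)\le1$.

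(ii) Use primes for quantities computed without the index $v$. Then $\pi_v^d=a_ve'_{d-1}/e_d$ and $1-\pi_v^d=e'_d/e_d$, so
\begin{equation}\label{eq:pi}
\pi_v^d=a_v\tau_d(1-\pi_v^{d-1})\le a_v\tau_d .
\end{equation}
By \eqref{eq:count}, $m=\tau\big(\nu+\sum_va_v(1-\pi_v^{m-1})\big)$. The numbers $\pi_v^{m-1}$ lie in $[0,1]$ and sum to at most $m-1$, so $m\ge\tau r$.

(iii) Consider the strictly increasing function $\zeta(z)=\nu z+\sum_va_vz/(1+a_vz)$. The odds of $v\in D$ in a $d$-sample are $a_v\tau'_d$. Since $e_d=e'_d+a_ve'_{d-1}$, we have $\tau'_{d-1}\le\tau_d\le\tau'_d$. Thus $\pi_v^{d-1}\le a_v\tau_d/(1+a_v\tau_d)\le\pi_v^d$, and \eqref{eq:count} gives
\[
d-1\le\zeta(\tau_d)\le d\qquad(d\ge1).
\]
This is a form of Darroch's rule \cite{Darroch}.

Put $x_v=a_v\tau$ and $\upsilon=\nu\tau+\sum_vx_v/(1+x_v)^2\le\zeta(\tau)\le m$. Let $j$ be the largest power of two not exceeding $\max(1,\upsilon/2)$. Then $j\le m$ and $\upsilon\le4j$. Also
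\[
\zeta(2\tau)-\zeta(\tau)=\nu\tau+\sum_v\frac{x_v}{(1+x_v)(1+2x_v)}\ge\upsilon/2 .
\]
If $j\ge2$, then $\zeta(2\tau)\ge m-1+j\ge\zeta(\tau_d)$, so $\tau_d\le2\tau$. If $j=1$, then $\tau_d=\tau$. Finally, use \eqref{eq:pi}, $\pi_v^d\le1$ and $\min(1/x,4x)\le9x/(1+x)^2$. The quantity in (iii) is at most
\[
\tau\Big(\sum_v\min(1/x_v,4x_v)+4\nu\tau\Big)\le9\tau\upsilon\le36j\tau .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:suff}
Let each element $x$ of a finite set have a type $t(x)$. Let $(P_\eta)$ be probability laws of the form $P_\eta(x)=h(x)q_\eta(t(x))$, where $h\ge0$ does not depend on $\eta$. Let $Z_x$ be random variables with $\EE e^{sZ_x}\le A(t(x))$ for some $s>0$. Then for any random $\eta$, however it depends on $(Z_x)$,
\[
\EE\sum_xP_\eta(x)Z_x\le\frac1s\log\sum_tA(t).
\]
\end{lemma}
\begin{proof}
Discard types on which $h$ vanishes. Let $\bar Z_t$ be the $h$-weighted average of the $Z_x$ of type $t$. For every $\eta$, the sum $\sum_xP_\eta(x)Z_x$ is a convex combination of the $\bar Z_t$, so it is at most $\frac1s\log\sum_te^{s\bar Z_t}$. By convexity, $\EE e^{s\bar Z_t}\le A(t)$. Jensen's inequality completes the proof.
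\end{proof}

\subsection*{Part II: Proof of Theorems \ref{thm:local} and \ref{thm:zf}}
Put $n=N\kappa$. For a cell with $k_b\ge1$, let $m_b=M-k_b+1$. Let $\tau^{(b)}$ be $\tau_{m_b}$ computed from $\nu_b$ and $(a_{b,v})_{v\in S\setminus S_b}$. For $u\in S_b$ and $\Bm\succeq0$, define
\[
\phi_u(\Bm)=\min\{\wv^H\Bm\wv:\ \gv_u^H\wv=1,\ \gv_{u'}^H\wv=0\ \text{for }u'\in S_b\setminus\{u\}\}.
\]
This is a concave function of $\Bm$. In Steps 1--3, all quantities refer to $\Pi$ and to the channels that produced $(S,\theta)$.

\emph{Step 1: UTs outside $S$.}
We first recall the user capacity inequality, cf.\ \cite{VAT}. Let $\Wm$ have all the beams of SCBS $b$ as its columns. The vector $\Wm^H\hv_u$ lies in the range of $\Wm^H$. Hence $\SINR_u/(1+\SINR_u)$ is at most the $u$-th diagonal entry of the orthogonal projector onto that range, and
\[
\sum_{u:\,b(u)=b}\frac{\SINR_u}{1+\SINR_u}\le\kappa .
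\]
Each $u\in S_b$ contributes at least $4M/(1+4M)>M/(M+1)$, so $k_b\le\kappa$.

Put $c_0=1+\log(1+4M)$. For $x\le4M$ we have $\log(1+x)\le c_0x/(1+x)$. Also $c_0/(1+4M)\le3/5$. Therefore
\begin{equation}\label{eq:weak}
\sum_{u\notin S}\log(1+\SINR_u)\le c_0(n-|S|)+\tfrac35n .
\end{equation}

\emph{Step 2: Removing intra-cell interference.}
Now let $\Wm$ have columns $\wv_u$, $u\in S_b$. Let $\Fm$ have zero diagonal and entries $F_{uu'}=\hv_u^H\wv_{u'}/\hv_u^H\wv_u$. Its squared Frobenius norm is at most $\sum_{u\in S_b}1/\SINR_u\le1/4$. So $\tilde\Wm=\Wm(\Id+\Fm)^{-1}$ satisfies $\tilde\Wm\tilde\Wm^H\preceq4\Wm\Wm^H$. Its columns satisfy $\hv_u^H\tilde\wv_u=\hv_u^H\wv_u$, and $\hv_{u'}^H\tilde\wv_u=0$ for $u'\in S_b\setminus\{u\}$. With $\ell_u=\tilde\wv_u^H\Bm_b\tilde\wv_u$, we obtain
\begin{equation}\label{eq:cent}
\SINR_u\le\frac{\theta_u\sigma_u\ell_u}{\phi_u(\Bm_b)},\qquad
\EE\sum_{u\in S}\ell_u\le4\,\EE\Big[\sum_b\nu_bP_b+\sum_{v\in S}\theta_vI_v\Big]\le8n .
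\end{equation}

\emph{Step 3: The gain from choosing prices after the fading.}
Fix $s\in(0,1)$ and put
\[
\rho=\kappa+2+\log M,\qquad J=2eM(1+\log_2M),\qquad c=\log\rho+\frac1s\log\frac J{1-s}.
\]
We claim that
\begin{equation}\label{eq:key}
\EE\Big[\sum_b\sum_{u\in S_b}\log^+\frac1{\tau^{(b)}\phi_u(\Bm_b)}-c|S|\Big]\le\frac ns\log\frac{eK}\kappa .
\end{equation}

\emph{(a) Sampling.} Give each SCBS $2M$ auxiliary $\mathcal{CN}(0,\Id_M)$ vectors, independent of each other and of $(\Hm,\omega)$. In each cell with $k_b\ge1$, take $j_b$ and $d_b=m_b-1+j_b$ from Lemma~\ref{lem:tau}(iii). Draw a $d_b$-sample $D_b\subseteq S\setminus S_b$, independently across cells.

Fix a cell and drop the index $b$. Let $D^*$ index the $d$ vectors consisting of $\gv_{b,v}$, $v\in D$, and the first $d-|D|$ auxiliary vectors. Write them as $\gv^*_v$. Set $\alpha_v=\pi_v^d/a_v$ on $D$ and $\alpha_v=\tau_d$ on the auxiliary indices, and let
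\[
\tilde\Bm=\sum_{v\in D^*}\alpha_v^{-1}\gv^*_v\gv_v^{*H},\qquad \Omega=\sum_{v\in D^*}\alpha_v .
\]
Let $\EE'$ average over the samples and the auxiliary vectors. By \eqref{eq:count} and Lemma~\ref{lem:tau}(iii), $\EE'\tilde\Bm=\Bm_b$ and $\EE'\Omega\le36j\tau^{(b)}$. For $u\in S_b$ define
\[
Y_u=j\min\Big\{\max_{v\in D^*}|y_v|^2:\ \gv_u+\sum_{v\in D^*}y_v\gv^*_v\in{\rm span}\{\gv_{u'}:u'\in S_b\setminus\{u\}\}\Big\}.
\]
Given $S_b$, $j$ and $D$, this quantity does not involve the prices. For $y$ feasible here and $\wv$ feasible for $\phi_u$, the Cauchy--Schwarz inequality gives
\[
1=\Big|\sum_v\bar y_v\gv_v^{*H}\wv\Big|^2\le\Big(\sum_v\alpha_v|y_v|^2\Big)\wv^H\tilde\Bm\wv .
\]
So $1/\phi_u(\tilde\Bm)\le\Omega Y_u/j$. Since $\log\phi_u$ is concave,
\begin{equation}\label{eq:jensen}
\log^+\frac1{\tau^{(b)}\phi_u(\Bm_b)}\le\log36+\EE'\log^+Y_u .
\end{equation}

\emph{(b) Moments of a fixed configuration.} Call $x=(S,(j_b,D_b)_b)$ a configuration. Fix one deterministically, and consider a cell with $k=k_b\ge1$. The vectors $\gv_u$, $u\in S_b$, and $\gv^*_v$, $v\in D^*$, form an $M\times(M+j)$ standard Gaussian matrix. The $Y_u$ depend only on its null space. This space is uniformly distributed, so it has the law of the column space of an $(M+j)\times j$ standard Gaussian matrix with rows $\cv_i$. The null vector $(\cv_i\cv_u^H)_i$ shows that
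\[
Y_u\le\frac j{\|\cv_u\|^2}\,X_u,\qquad X_u=\max_{v\in D^*}\frac{|\cv_v\cv_u^H|^2}{\|\cv_u\|^2}.
\]
Given $(\cv_u)_{u\in S_b}$, each $X_u$ is a maximum of $d<2M$ exponentials, so it is stochastically at most $\log(2M)+E$. The $L^k$ norm of $\max(1,X_u)$ is then at most $1+\log(2M)+(k!)^{1/k}\le\rho$. By H\"older's inequality, the conditional mean of $\prod_u\max(1,X_u)^s$ is at most $\rho^{sk}$.

The variables $\|\cv_u\|^2/j$ are independent averages of exponentials. By convexity and \eqref{eq:exp}, $\EE\max(1,j/\|\cv_u\|^2)^s\le1/(1-s)$. Different cells use independent vectors. Hence $Z_x=\sum_{u\in S}\log^+Y_u-c|S|$ satisfies
\[
\EE e^{sZ_x}\le\Big(\frac{\rho^se^{-sc}}{1-s}\Big)^{|S|}=J^{-|S|}.
\]

\emph{(c) Counting types.} Let $\deg(v)$ be the number of samples $D_b$ containing $v$. The type of $x$ is $(S,(j_b)_b,\deg)$. The product of the probabilities \eqref{eq:sample} over the cells is
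\[
\Big[\prod_b\frac{\nu_b^{d_b-|D_b|}}{(d_b-|D_b|)!}\prod_{v\in D_b}\sigma_{b,v}\Big]\cdot
\frac{\prod_v\theta_v^{\deg(v)}}{\prod_be_{d_b}},
\]
where $e_{d_b}$ is computed in cell $b$. The bracket does not involve $\theta$. The second factor, and the condition that $S$ and $(j_b)$ are those prescribed by $\eta=(S,\theta)$, depend only on $\eta$ and the type. So Lemma~\ref{lem:suff} applies.

Given $S$, there are at most $(1+\log_2M)^{|S|}$ choices of $(j_b)$. The degrees are supported on $S$ and sum to at most $(2M-1)|S|$, which leaves at most $\binom{2M|S|}{|S|}\le(2eM)^{|S|}$ choices. Each $S$ thus has at most $J^{|S|}$ types. There are at most $(eK/\kappa)^n$ sets $S$ with all $k_b\le\kappa$. Lemma~\ref{lem:suff} gives
\begin{equation}\label{eq:Ybound}
\EE\Big[\sum_{u\in S}\EE'\log^+Y_u-c|S|\Big]\le\frac ns\log\frac{eK}\kappa .
\end{equation}
Combining this with \eqref{eq:jensen} proves the claim with one additional term, $n\log36$, on the right side of \eqref{eq:key}. This is the form that we use:
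\begin{equation}\label{eq:keyfinal}
\EE\Big[\sum_b\sum_{u\in S_b}\log^+\frac1{\tau^{(b)}\phi_u(\Bm_b)}-c|S|\Big]\le n\log36+\frac ns\log\frac{eK}\kappa .
\end{equation}

\emph{Step 4: The local policies.}
Condition on $(S,\theta)$ and use fresh channels. Let $\bar I_u$ be the mean interference at $u\in S$. We show that both policies have $P_b\le k_b/\nu_b\le\bar P_b(\Pi)$, and give each $u\in S_b$ a rate $R'_u\ge0$ with
\begin{equation}\label{eq:loc}
R'_u\ge\log(\theta_u\sigma_u\tau^{(b)})-\beta-\log(1+\theta_u\bar I_u),\qquad
\sum_{u\in S}\theta_u\bar I_u\le n .
\end{equation}

For Algorithm~\ref{alg:local}, $R'_u$ is the conditional expected rate and $\beta=1$. The constraint $\wv_u^H\Bm_b\wv_u=1$ gives $\|\wv_u\|^2\le1/\nu_b$. There is no intra-cell interference, so summing this constraint over $u$ gives the second part of \eqref{eq:loc}. Next, project onto the $m_b$-dimensional space orthogonal to the other UTs of $S_b$. The projected channels are independent standard Gaussians, and $|\gv_u^H\wv_u|^2$ is the variable $G$ of Lemma~\ref{lem:tau}(i). The first part of \eqref{eq:loc} follows from $\log(1+\SINR)\ge\log\SINR$, Jensen's inequality and $\theta_u\le1$.

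For Theorem~\ref{thm:zf}, $R'_u=\hat R_u$ and $\beta=1+\log M$. Let $T_b$ consist of the $m_b-1$ UTs of $S\setminus S_b$ with the largest $a_{b,v}$, or all of them if there are fewer. Put
\[
r_b=\nu_b+\sum_{v\in S\setminus(S_b\cup T_b)}a_{b,v},\qquad p_b=1/r_b\le1/\nu_b ,
\]
and let $p_b=0$, $T_b=\emptyset$ if $S_b$ is empty. Then $\sum_u\theta_u\bar I_u=\sum_bk_b(r_b-\nu_b)/r_b\le n$. Lemma~\ref{lem:tau}(ii) gives $p_b\ge\tau^{(b)}/M$, and \eqref{eq:nominal} yields \eqref{eq:loc}.

\emph{Step 5: Conclusion.}
Set $R'_u=0$ for $u\notin S$. For $u\in S_b$ we have $\log(1+\SINR_u)\le\log\SINR_u+\frac14$. By \eqref{eq:cent} and \eqref{eq:loc},
\[
\big(\log(1+\SINR_u)-R'_u\big)^+\le\tfrac14+\beta+\log(1+\ell_u)+\log(1+\theta_u\bar I_u)+\log^+\frac1{\tau^{(b)}\phi_u(\Bm_b)} .
\]
By concavity, the third and fourth terms have expected sums at most $n\log9$ and $n\log2$. Also $c\ge\log(\rho J)\ge\log(6eM)\ge c_0$, so $c_0(n-|S|)+c|S|\le cn$.

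The local policy draws $(S,\theta)$ from the same law as $\Pi$, and $(\EE X)^+\le\EE X^+$. By \eqref{eq:weak} and \eqref{eq:keyfinal}, its total shortfall divided by $n$ is at most
\[
\log\rho+\frac1s\Big(\Lambda+\log\frac1{1-s}\Big)+\log648+0.85+\beta,\qquad \Lambda=\log\frac{eJK}\kappa .
\]
Take $s=\Lambda/(1+\Lambda)$. The second term is then at most $\Lambda+\log(1+\Lambda)+2$. Finally,
\[
\log\rho\le\log\kappa+\log(3+\chi),\qquad
\Lambda\le\chi-\log\kappa+\log(3+\chi)+3.1,\qquad
1+\Lambda\le2(3+\chi).
\]
The total is at most $\chi+3\log(3+\chi)+13.2+\beta$, which proves both theorems. \qed

\section*{Appendix B: Proof of Theorem \ref{thm:converse}}
In this appendix and in Part II of the next, $P_{\rm peak}=1$.

\subsection*{Part I: One UT per Cell}
The bound is negative for $M\le2$, so let $M\ge3$. We give an SCBS and its UT the same label. Fix integers $G$ and $n$, and a large $L$. There are $G$ groups of $n+M-1$ cells, labeled $(i,v)$. For $i<G$ and $j\le n$, call SCBS $(i,j)$ \emph{coupled}. It has path gain $e^{jL}$ to each UT $(i+1,v)$ with $v\ge j$. Direct gains are $e^{3nL}$, and all other gains are zero.

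Give the UTs of group $i$ the weight $\mu_u=1-i\eta$, where $0<\eta<1/G$. For a coupled $b$, let $\mu_b^+=\mu_b-\eta$ be the weight of the next group. Put
\[
A_L=3nL\sum_u\mu_u-\sum_{b=(i,j)\ \rm coupled}\mu_b^+jL+\sum_{b\ \rm not\ coupled}\mu_b\,\EE\log\|\gv_b\|^2,\qquad
\Xi=1+\sum_{b,u}\|\gv_{b,u}\|^2 .
\]

\emph{The centralized policy.}
SCBSs that are not coupled use $\wv_b=\gv_b/\|\gv_b\|$. In each group $i<G$, start with the set $T_1=\{1,\dots,M-1\}$ of UTs of the next group, and put $q=\lceil M/\log M\rceil$. For $j=1,\dots,n$, SCBS $(i,j)$ uses a unit beam orthogonal to its channels to $T_j$. It is then assigned a UT $v_j$ as follows.
\begin{itemize}
\item If $j\notin T_j$, set $v_j=j$ and $T_{j+1}=T_j$.
\item If $j\in T_j$, consider the $q$ smallest elements of $\{j,\dots,n+M-1\}\setminus T_j$, or all $n-j+1$ of them if there are fewer. Let $v_j$ be the one receiving the least power from this beam. Set $T_{j+1}=(T_j\setminus\{j\})\cup\{v_j\}$.
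\end{itemize}
(The sets $T_j$ are the states of a juggling pattern with $M-1$ balls \cite{Juggling}.)

UTs $1,\dots,M-1$ receive no interference. Each other UT of the next group is $v_j$ for exactly one $j$, and every SCBS $j'>j$ that reaches it nulls it. Its interference plus noise is therefore at most $e^{jL}(x+e^{-L}\Xi)$, where $x=|\gv^H\wv|^2$ is the gain of beam $j$ at $v_j$.

The set $T_j$ depends only on the channels of earlier SCBSs. So the gains of beam $j$ at its own UT and at the candidates are independent exponentials. With $q'$ candidates, $\EE\log x=-\gamma-\log q'$.

Each of the $M-1$ elements of $T_j$ advances by at most $M-2+q$ when it is replaced. Hence at least $F=(M-1)\lfloor(n-q)/(M-2+q)\rfloor$ steps in each group have $q$ candidates. Using $\log(1+\SINR)\ge\log\SINR$ and monotone convergence,
\begin{equation}\label{eq:lowC}
\liminf_{L\to\infty}\Big[\sum_u\mu_uR_u(\Pi)-A_L\Big]\ge(G-1)F\log q-O(\eta).
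\end{equation}
The constants in $O(\eta)$ depend only on $M$, $G$ and $n$.

\emph{A bound for arbitrary beams.}
In each group, process $j=n,n-1,\dots,1$. For $b=(i,j)$, let $U_b$ be the set of UTs $(i+1,v)$, $v\ge j$, that have not yet been assigned. It has exactly $M$ elements. Assign to $b$ the UT $v(b)\in U_b$ with the largest $|\gv_{b,v}^H\wv_b|$, breaking ties by index. Give this UT the level $l=j$. UTs that are never assigned have level $0$.

Write $\gv_b=\sum_{v\in U_b}c_v\gv_{b,v}$ and put $C_b=\max_v|c_v|^2$. Then
\begin{equation}\label{eq:expand}
|\gv_b^H\wv_b|\le\sqrt{C_b}\sum_{v\in U_b}|\gv_{b,v}^H\wv_b| .
\end{equation}
Define
\[
\xi_u=\log\big(|\gv_u^H\wv_u|^2+e^{-2nL}\Xi\big),\qquad t_u=\log(1+I_u)-l(u)L .
\]
Since $1+I_u\le e^{nL}\Xi$, we have $\log(1+\SINR_u)\le3nL-l(u)L+\xi_u-t_u$. Thus any policy $\Pi'$ satisfies
\begin{equation}\label{eq:any}
\sum_u\mu_uR_u(\Pi')\le A_L+\sum_{b\ \rm coupled}\big(\mu_b^+\,\EE\log C_b+\eta\log M\big)+\EE\Phi_L,
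\end{equation}
where
\begin{align*}
\Phi_L={}&\sum_{b\ \rm coupled}\Big[\eta\big(\xi_b-\log\|\gv_b\|^2\big)+\mu_b^+\big(\xi_b-t_{v(b)}-\log C_b\big)\Big]\\
&+\sum_{b\ \rm not\ coupled}\mu_b\big(\xi_b-\log\|\gv_b\|^2\big)-\sum_{u:\,l(u)=0}\mu_ut_u .
\end{align*}

Each term of $\Phi_L$ is bounded above by an integrable function of the fading that does not depend on $L$ or the beams. Indeed, $\xi_b\le\log(2\Xi)$, and $t_u\ge0$ at level $0$. Also \eqref{eq:expand} gives $e^{\xi_b-t_{v(b)}}\le M^2C_b+\Xi$, and $U_b$ takes finitely many values.

Fix a generic fading realization and any sequence of beams with $L\to\infty$. We claim that $\limsup\Phi_L\le0$. It is enough to consider a subsequence on which $\Phi_L$ is bounded below. Every term is then bounded, and hence so are all $\xi_u$ and $t_u$. Every $v\in U_b\setminus\{v(b)\}$ has a lower level than $v(b)$, so $|\gv_{b,v}^H\wv_b|^2\le e^{t_v-L}\to0$. By \eqref{eq:expand}, $\xi_b-t_{v(b)}\le\log C_b+o(1)$. The other terms are also at most $o(1)$, which proves the claim. By the reverse Fatou lemma, $\limsup\EE\Phi_L\le0$ along any sequence of policies.

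\emph{Local policies.}
The set $U_b$ is determined by the channels and beams of SCBSs other than $b$. Under a local policy it is therefore independent of $\Hm_b$. The null vector of an $M\times(M+1)$ Gaussian matrix is isotropic, so $C_b$ has the law of $\max_{1\le v\le M}E_v/E_0$ for independent exponentials $E_v$. Thus $\EE\log C_b\le\log(1+\log M)+\gamma$.

The weights lie in $(0,1]$, so the total shortfall is at least the difference of the weighted sum rates. Combine \eqref{eq:lowC} and \eqref{eq:any}, and divide by $N=G(n+M-1)$. Choose $G$ and $n$ large, then $\eta$ small, and then $L$ large. Up to an arbitrarily small error, every local policy has
\[
\Delta\ge\frac{M-1}{M-2+q}\log q-\log(1+\log M)-\gamma .
\]
Since $q\le M$ and $q-1\le M/\log M$, the first term is at least $\log M-\log\log M-\frac32$. The stated bound follows. \qed

\subsection*{Part II: One Antenna per SCBS}
Take two cells, with all direct gains equal to $K^2$ and all cross gains equal to $K$. Under $\Pi$, each SCBS gives full power to its UT with the weakest cross channel. The minimum of $K$ exponentials has mean $1/K$, so each cell has sum rate at least $2\log K-\gamma-\log2$.

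Now consider a local policy. Let $P$ and $P'$ be the powers of an SCBS and of its neighbor, and let $u$ be its UT with the most power. Any other UT of the cell, with power $p\le P/2$, has $\SINR\le2p/P$. These UTs contribute at most $2$ in total.

The choice of $u$ is independent of the neighbor's channels, so its cross fading gain $E$ is exponential. Let $X$ be the largest direct fading gain in the cell, so that $\EE X\le1+\log K$. The rate of $u$ is at most
\[
\log\frac{1+KP'E+K^2PX}{1+KP'E}\le\log K+\log(1+E+X)+\log^+\frac1E+\log\frac{1+KP}{1+KP'} .
\]
The last terms of the two cells cancel. Hence $\Delta\ge\log K-\log(3+\log K)-3-\gamma-\log2$, which implies the stated bound. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:individual}}
\subsection*{Part I: One Antenna}
Time sharing among constant power vectors $p\le\bar P(\Pi)$ gives a compact convex set of rate vectors. By the separating hyperplane theorem, it suffices to find, for any weights $\mu_1\ge\dots\ge\mu_N>0$, one such vector that loses at most $80\sum_u\mu_u$ in weighted sum rate.

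Let $E_{vu}=|g_{v,u}|^2$. Under $\Pi$, let $S=\{u:\SINR_u\ge1\}$. Let $p=p^S$ maximize
\[
\sum_{u\in S}\mu_u\log\frac{\sigma_up_u}{J_u},\qquad J_u=1+\sum_{v\in S\setminus\{u\}}\sigma_{v,u}p_v,
\]
over $0<p_u\le\bar P_u(\Pi)$, $u\in S$. Call the maximum $F(S)$. The constant powers $p^S$ achieve a weighted sum rate of at least $F(S)-\sum_u\mu_u$.

Put $x_{vu}=\mu_u\sigma_{v,u}p_v/J_u$ for distinct $v,u\in S$, and $x_{vu}=0$ otherwise. Then $\sum_vx_{vu}\le\mu_u$. By optimality, $\psi_v=\mu_v-\sum_ux_{vu}$ is nonnegative for $v\in S$, and vanishes unless $p_v=\bar P_v(\Pi)$. By concavity, the actual powers $P_v$ of $\Pi$ satisfy
\[
\mu_u\log(1+I_u)\ge\mu_u\log J_u+\sum_vx_{vu}\log(E_{vu}P_v/p_v).
\]
Summing over $u\in S$ gives
\begin{equation}\label{eq:siso}
\sum_{u\in S}\mu_u\log\SINR_u\le F(S)+\sum_{u\in S}\Big(\mu_u\log E_{uu}+\psi_u\log\frac{P_u}{\bar P_u(\Pi)}\Big)+\sum_{v,u}x_{vu}\log^+\frac1{E_{vu}} .
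\end{equation}
Since $\log z\le z$, the middle sum has mean at most $2\sum_u\mu_u$.

For the last sum, fix $i\ge1$ and consider the pairs with $2^{i-1}\le\max(u,v)<2^i$. Put $\epsilon=\mu_{2^{i-1}}$. On these pairs, $x_{vu}\le\epsilon$ and $\sum x_{vu}\le2^i\epsilon$. Form a set $D$ by including each pair independently with odds $x_{vu}/\epsilon$. The inclusion probability lies between $x_{vu}/(2\epsilon)$ and $x_{vu}/\epsilon$, so $\EE|D|\le2^i$.

Each $x_{vu}$ is $\sigma_{v,u}$ times a factor depending on $v$ and a factor depending on $u$. So Lemma~\ref{lem:suff} applies, with the in-degrees and out-degrees of $D$ as its type. There are at most $4^{k+2^i}$ types with $|D|=k$. For $Z_D=\sum_{(v,u)\in D}\log^+(1/E_{vu})-6|D|$, inequality \eqref{eq:exp} gives $\EE e^{Z_D/2}\le(2e^{-3})^k\le8^{-k}$. The lemma therefore bounds the mean of $Z_D$, for the sampled $D$, by $2\log(2\cdot4^{2^i})\le3.5\cdot2^i$.

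These pairs thus contribute at most $2\epsilon(6+3.5)2^i=19\cdot2^i\mu_{2^{i-1}}$ to the mean of \eqref{eq:siso}. Moreover, $\sum_i2^i\mu_{2^{i-1}}\le4\sum_u\mu_u$. Using $\log(1+z)\le\log2+\log^+z$, we conclude that
\[
\sum_u\mu_uR_u(\Pi)\le\max_SF(S)+(78+\log2)\sum_u\mu_u .
\]
The best $p^S$ therefore loses at most $(79+\log2)\sum_u\mu_u$. \qed

\subsection*{Part II: Two Antennas}
Take cells $0,1,2$ and a set $U$ of $n=N-3$ further cells. Let $\sigma_{0,1}=n$, and let $\sigma_{0,v}=e^L$ and $\sigma_{2,v}=e^{2L}$ for $v\in U$. Direct gains are $e^{6L}$, and all other gains are zero. Use the weights $\mu_0=\mu_1=1$, $\mu_2=n\eta$, and $\mu_v=\eta$ on $U$. Put
\[
A_L=6L\sum_u\mu_u-2L(n-1)\eta+\EE\log\|\gv_1\|^2 .
\]
For $v\in U$, let $\wv(v)$ be a unit vector orthogonal to $\gv_{0,v}$.

The policy $\Pi$ picks the $v$ minimizing $|\gv_{0,1}^H\wv(v)|^2$. SCBSs $0$ and $2$ null this UT with unit beams, and the others use $\gv_b/\|\gv_b\|$. The minimum is $\|\gv_{0,1}\|^2$ times the least of $n$ independent uniform variables, so its mean is $2/(n+1)$. Hence
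\[
\sum_u\mu_uR_u(\Pi)\ge A_L-\gamma-\log3-O(\eta),
\]
where the constant in $O(\eta)$ depends only on $n$.

For arbitrary beams, let $v\in U$ be the UT receiving the least power from SCBS $2$. Put $t_u=\log(1+I_u)-2L$ for $u\in U\setminus\{v\}$, and $t_u=\log(1+I_u)$ otherwise. Put $\xi_u=\log(|\gv_u^H\wv_u|^2+e^{-4L}\Xi)$, with $\Xi$ as in Appendix B. For $e^{2L}\ge n$, the instantaneous weighted sum rate is at most
\[
6L\sum_u\mu_u-2L(n-1)\eta+\xi_0+\xi_1-t_1+\eta\Big[\xi_2-t_v+\sum_{u\in U}\xi_u+\sum_{u\in U\setminus\{v\}}(\xi_2-t_u)\Big].
\]
Each of the terms $\xi_u$, $-t_1$, $-t_v$ and $\xi_2-t_u$ is bounded above by an integrable function of the fading. For the last of these, expand $\gv_2$ in the basis $\gv_{2,u},\gv_{2,v}$ as in \eqref{eq:expand}.

On any sequence $L\to\infty$ where the weighted sum of these terms is bounded below, $\xi_0$ and $t_v$ are bounded. Then $\gv_{0,v}^H\wv_0\to0$ while $\|\wv_0\|$ stays away from zero, so
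\[
\xi_0-t_1\le\log\frac{|\gv_0^H\wv(v)|^2}{n\,|\gv_{0,1}^H\wv(v)|^2}+o(1).
\]
Under a local policy, $v$ is independent of $\Hm_0$, so this logarithm has mean $-\log n$. Subtract it and apply the reverse Fatou lemma as in Appendix B. This gives
\[
\sum_u\mu_uR_u(\Pi')\le A_L-\log n+O(\eta)+o(1).
\]
The weights sum to $2+2n\eta$, and $\gamma+\log3<2$. Taking $\eta$ small and then $L$ large proves (b). \qed

\begin{thebibliography}{99}
\bibitem{LAD} S. Lakshminarayana, M. Assaad and M. Debbah, ``Transmit power minimization in small cell networks under time average QoS constraints,'' arXiv:1507.03839, 2015.
\bibitem{Sadek} M. Sadek, A. Tarighat and A. H. Sayed, ``A leakage-based precoding scheme for downlink multi-user MIMO channels,'' \emph{IEEE Trans. Wireless Commun.}, 2007.
\bibitem{Bjornson} E. Bj\"ornson, R. Zakhour, D. Gesbert and B. Ottersten, ``Cooperative multicell precoding: Rate region characterization and distributed strategies with instantaneous and statistical CSI,'' \emph{IEEE Trans. Signal Process.}, 2010.
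\bibitem{Dahrouj} H. Dahrouj and W. Yu, ``Coordinated beamforming for the multicell multi-antenna wireless system,'' \emph{IEEE Trans. Wireless Commun.}, 2010.
\bibitem{KimYang} Y. Kim and H. J. Yang, ``Sum-rate maximization of multicell MISO networks with limited information exchange,'' arXiv:1904.05121.
\bibitem{LADrmt} S. Lakshminarayana, M. Assaad and M. Debbah, ``Coordinated multi-cell beamforming for massive MIMO: A random matrix approach,'' arXiv:1504.00434.
\bibitem{Asghari} H. Asgharimoghaddam, A. T\"olli, L. Sanguinetti and M. Debbah, ``Decentralizing multicell beamforming via deterministic equivalents,'' arXiv:1811.10371.
\bibitem{Gesbert} D. Gesbert and M. Kountouris, ``Rate scaling laws in multicell networks under distributed power control and user scheduling,'' \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{Bazco} A. Bazco-Nogueras, P. de Kerret, D. Gesbert and N. Gresset, ``Asymptotically achieving centralized rate on the decentralized network MISO channel,'' arXiv:2004.11918.
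\bibitem{TeamMMSE} L. Miretti, E. Bj\"ornson and D. Gesbert, ``Team MMSE precoding with applications to cell-free massive MIMO,'' \emph{IEEE Trans. Wireless Commun.}, 2022.
\bibitem{Miretti} L. Miretti, E. Bj\"ornson and S. Sta\'nczak, ``Two-timescale weighted sum-rate maximization for large cellular and cell-free massive MIMO,'' arXiv:2407.06050.
\bibitem{Sebastian} J. Sebastian, C. Karakus and S. Diggavi, ``Approximate capacity of fast fading interference channels with no instantaneous CSIT,'' arXiv:1706.03659.
\bibitem{Dams} J. Dams, M. Hoefer and T. Kesselheim, ``Scheduling in wireless networks with Rayleigh-fading interference,'' \emph{IEEE Trans. Mobile Comput.}, 2015.
\bibitem{CDS} S. Chatterjee, P. Diaconis and A. Sly, ``Random graphs with a given degree sequence,'' \emph{Ann. Appl. Probab.}, 2011.
\bibitem{Jindal} N. Jindal, ``MIMO broadcast channels with finite-rate feedback,'' \emph{IEEE Trans. Inf. Theory}, 2006.
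\bibitem{Neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{Hajek} J. H\'ajek, ``Asymptotic theory of rejective sampling with varying probabilities from a finite population,'' \emph{Ann. Math. Statist.}, 1964.
\bibitem{GSC} H. Gao, P. J. Smith and M. V. Clark, ``Theoretical reliability of MMSE linear diversity combining in Rayleigh-fading additive interference channels,'' \emph{IEEE Trans. Commun.}, vol.~46, no.~5, pp.~666--672, 1998.
\bibitem{Darroch} J. N. Darroch, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, 1964.
\bibitem{VAT} P. Viswanath, V. Anantharam and D. Tse, ``Optimal sequences, power control, and user capacity of synchronous CDMA systems with linear MMSE multiuser receivers,'' \emph{IEEE Trans. Inf. Theory}, 1999.
\bibitem{Juggling} J. Buhler, D. Eisenbud, R. Graham and C. Wright, ``Juggling drops and descents,'' \emph{Amer. Math. Monthly}, 1994.
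\end{thebibliography}
\end{document}
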